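# Bias correction in conditional multivariate extremes with rough margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional stable tail dependence function at a fixed covariate value. The conditional margins are unknown and Hölder continuous in the covariate, and the threshold bias is, up to a remainder, a sum of finitely many powers with unknown exponents. Our estimator pools ranks computed in small cells and removes the bias by extrapolation. It converges weakly under a condition in which the error due to the margins enters squared. The convergence holds on compact subsets of the open orthant: in $L^1$ without any smoothness of the dependence function, and uniformly when the terms of the expansion are twice continuously differentiable. A variant converges uniformly without smoothness, under weaker hypotheses than the main theorem of Escobar-Bach, Goegebeur and Guillou (2020). For a polynomial remainder and Hölder exponents at most one, the risk is of order $n^{-1/\max(D_1,D_2)}$, where $D_1$ corresponds to known margins and $D_2$ is the price of not knowing them. This rate is minimax if $D_1\ge D_2$. Otherwise it is minimax up to a logarithmic factor, over a class that allows gaps in the support of the covariate.

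**Keywords:** Bias correction, conditional stable tail dependence function, local ranks, minimax rate, weak convergence.

## 1 Introduction

The joint behaviour of extremes often changes with time, location or some other covariate. Let $Y=(Y^{(1)},\dots,Y^{(d)})$, $d\ge2$, be observed together with $X\in\mathbb R^p$. Suppose that the conditional survival functions $\overline F_j(\cdot|x)$ of $Y^{(j)}$ are continuous, and put $U_j=\overline F_j(Y^{(j)}|X)$. The conditional stable tail dependence function is the limit
$$
L(y|x)=\lim_{t\downarrow0}\ell_t(y|x),\qquad \ell_t(y|x):=t^{-1}\,\mathbb P(\exists j:\ U_j\le ty_j\mid X=x),\qquad y\in\mathbb R_+^d .
$$

Without covariates, the rank-based estimator of $L$ goes back to Huang (1992). Its theory was developed by Drees and Huang (1998), Einmahl *et al.* (2012), Bücher *et al.* (2014) and, in high dimensions, Bücher *et al.* (2026). Bias corrections are due to Fougères *et al.* (2015) and Beirlant *et al.* (2016). With covariates, kernel estimators were studied by Gardes and Girard (2015) and Escobar-Bach *et al.* (2018).

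The closest work is Escobar-Bach *et al.* (2020), referred to below as EGG. Their Theorem 2.5 gives the weak convergence of a bias-corrected estimator at rate $\sqrt{kh^p}$, where $k/n$ is the tail level and $h$ the bandwidth. The margins are $\eta$-Hölder in $x$ and are estimated with a second bandwidth $c$, subject to
$$
n\sqrt{\frac{h^p}{k}}\ \max\Big(\sqrt{\frac{|\log c|^q}{nc^p}},\ c^{\eta}\Big)\longrightarrow0\quad\text{for some }q>1. \tag{1}
$$
We know of no later work on this problem that relaxes (1). The condition is costly. Let the bias left after correction be of order $t^\kappa$, and let the dependence structure be $s$-Hölder in $x$. Then EGG's hypotheses force $\sqrt{kh^p}=o(n^{1/\max(D_0,D_1)})$, where
$$
D_0=\Big(2+\frac p\eta\Big)\Big(1+\frac1\kappa\Big),\qquad D_1=2+\frac ps+\frac1\kappa .
$$
Here $D_1$ is the exponent for known margins, and $D_0>D_1$ whenever $\eta\le s$.

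With a new estimator, and under the same assumption on the margins, we replace $D_0$ by
$$
D_2=1+\frac1\kappa+\frac p\eta\Big(\frac12+\frac1\kappa\Big)=D_0-1-\frac1\kappa-\frac p{2\eta}.
$$
This holds in $L^1$ for an arbitrary $L$, and uniformly under a smoothness condition. For example, if $p=s=\eta=\kappa=1$, the bound $n^{1/6}$ becomes $n^{1/4}$, as if the margins were known. We also show that the exponent $\max(D_1,D_2)$ cannot be improved uniformly over the model. The lower bound with $D_1$ holds for a uniform covariate, while the one with $D_2$ uses a covariate whose support has gaps. In addition, the correction removes any fixed number of bias terms, and these terms may vanish.

Condition (1) requires $c$ to be much larger than $h$. We take $c\le h$ instead, and average over many cells. The first-order effect of the variation of the margins then cancels exactly within each cell. The second-order effect is controlled because the bias expansion forces $\ell_t$ to be close to a difference of convex functions.

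Several ingredients are borrowed. Local ranks are standard for conditional copulas (Veraverbeke *et al.*, 2011). Averaging tail estimators over blocks is used by Chen *et al.* (2022) and Drees (2023). Estimating the bias at a higher level, so as not to inflate the variance, is the idea of Gomes *et al.* (2008), also used by EGG. Our lower bound combines moment matching (Lepski *et al.*, 1999; Cai and Low, 2011) with a design with gaps, as in Kennedy *et al.* (2024), who found a similar change of regime for treatment effects.

Section 2 contains the estimators and the theorems. Section 3 compares them with the result of EGG. The proofs are in Section 4.

## 2 Estimators and convergence results

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. Fix a point $x_0$ in the support $S_X$ of $X$, and write $L=L(\cdot|x_0)$. We use the maximum norm $|\cdot|$, and set
$$
\mathcal B_h=\{x:|x-x_0|\le h\},\qquad \pi_h=\mathbb P(X\in\mathcal B_h).
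$$
Fix $0<\varepsilon<T$, and put $I=[\varepsilon,T]^d$ and $I'=[\varepsilon/2,2T]^d$. In the following assumptions, $A\ge2$ is a constant and $m\ge1$ is a given integer.

**Assumption $(\mathcal E)$.** *There are exponents $1/A\le a_1<\dots<a_m\le A$ and locally bounded functions $M_l$ on $\mathbb R_+^d$, homogeneous of order $1+a_l$, such that, with $g_t:=L+\sum_{l=1}^m t^{a_l}M_l$,*
$$
|\ell_t(y|x)-g_t(y)|\le b(t,h)\qquad\text{for } t,h\le 1/A,\ y\in[0,1]^d,\ x\in S_X\cap\mathcal B_h .
$$
*The function $b$ is nondecreasing in $t$, and $b(2t,h)\le A\,b(t,h)$.*

**Assumption $(\mathcal F)$.** *There are $\eta>0$ and $\lambda\in[0,1]$ such that, for all $j$, all $u\in\mathbb R$ and all $x,x'\in S_X\cap\mathcal B_{1/A}$,*
$$
|\overline F_j(u|x)-\overline F_j(u|x')|\le A|x-x'|^\eta\,\overline F_j(u|x)^\lambda .
$$

The third order condition and the Hölder conditions of EGG imply $(\mathcal E)$ with $m=1$; see Section 3. Their assumption on the margins is $(\mathcal F)$ with $\lambda=0$. Larger values of $\lambda$ describe margins that vary less far in the tail. The next assumption is optional.

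**Assumption $(\mathcal S)$.** *The functions $L,M_1,\dots,M_m$ are twice continuously differentiable on $I'$, with derivatives of orders one and two bounded by $A$.*

Let $\|F\|_1=\int_I|F(y)|dy$ and $\|F\|_\infty=\sup_I|F|$. **Throughout, $\|\cdot\|$ denotes $\|\cdot\|_1$. If $(\mathcal S)$ holds, it may also be taken to be $\|\cdot\|_\infty$.**

Let $B$ be the continuous centred Gaussian process with covariance $L(y)+L(y')-L(y\vee y')$. With $e_j$ the $j$-th unit vector, define
$$
B^*(y)=B(y)-\sum_{j=1}^d\partial_jL(y)\,B(y_je_j).
$$
Since $L$ is convex, $B^*$ is defined almost everywhere.

### 2.1 Asymptotic result for the pooled rank estimator

Choose a level $t=k/n$ and bandwidths $h$ and $c$. We consider two ways of forming cells.

* **(a)** If $c\ge h$, there is a single cell, $\mathcal B_c$.
* **(b)** If $h/c$ is an integer, $\mathcal B_h$ is partitioned into $Q=(h/c)^p$ cubes of side $2c$.

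Let $n_\nu$ be the number of covariates in cell $\nu$, and let $\nu(i)$ be the cell containing $X_i$. Let $R_{ij}$ be the rank of $Y_i^{(j)}$ within that cell, the largest value having rank one. With $N=\#\{i:X_i\in\mathcal B_h\}$, define
$$
\widehat L_t(y)=\frac1{Nt}\sum_{i:\,X_i\in\mathcal B_h}\mathbb 1\{\exists j:\ R_{ij}\le n_{\nu(i)}\,t\,y_j\},
$$
and $\widehat L_t=0$ if $N=0$. We write
$$
v=\sqrt{k\pi_h},\qquad \delta=c^\eta t^{\lambda-1},\qquad b=b(t,h).
$$
If $X$ has a density $f$ that is continuous and positive at $x_0$, then $v^2\sim2^pf(x_0)kh^p$.

**Theorem 2.1** *Assume $(\mathcal E)$ and $(\mathcal F)$. In the limit statements, let $t,h,c\to0$ and $v\to\infty$.*

*(a) With cells of type (a), if $b+\delta\to0$, then*
$$\sup_{[0,T]^d}|\widehat L_t-g_t|=O_{\mathbb P}(v^{-1}+b+\delta).$$
*If also $\pi_h/\pi_c\to0$ and $v(b+\delta)\to0$, then $v(\widehat L_t-g_t)\rightsquigarrow B$ in $\ell^\infty([0,T]^d)$.*

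*(b) With cells of type (b), there is a constant $C$, depending only on $d,m,A,\eta,\varepsilon,T$, such that for $t,h\le1/C$ and $v^2\ge2$,*
$$
\mathbb E\|\widehat L_t-g_t\|\le C\big(v^{-1}+Qv^{-2}+b+\delta^2\big).
$$
*If $Q/v\to0$ and $v(b+\delta^2)\to0$, then $v(\widehat L_t-g_t)\rightsquigarrow B^*$ with respect to $\|\cdot\|$.*

### 2.2 Bias correction

Take an integer $J\ge1$, and put $\bar t=2^Jt$ and $t_i=2^i\bar t$. Let $\mathcal G_J$ be the set of sequences
$$
\phi(i)=\sum_{l=1}^m\gamma_lq_l^{\,i},\quad i\in\mathbb Z,\qquad\text{with }\gamma_l\in\mathbb R\text{ and } q_l\ge(1+J^{-1/2})^2 .
$$
For each $y$, let $\widehat\phi_y\in\mathcal G_J$ minimise, to within $1/n$,
$$
\max_{0\le i<2m}\big|\widehat L_{t_{i+1}}(y)-\widehat L_{t_i}(y)-\{\phi(i+1)-\phi(i)\}\big| .
$$
The data enter through a vector with finitely many possible values, so any fixed selection rule is measurable. The bias-corrected estimator is
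$$
\overline L(y)=\widehat L_t(y)-\widehat\phi_y(-J).
$$
For $m=1$, this is a constrained form of Aitken's extrapolation. The exponents $a_l$ need not be known, and they need not be estimated consistently.

**Theorem 2.2** *Assume $(\mathcal E)$ and $(\mathcal F)$. Let $\bar t,h,c\to0$, $J\to\infty$, $v\to\infty$ and $v\,b(\bar t,h)\to0$.*

*(a) With cells of type (a), if $\pi_h/\pi_c\to0$ and $v\delta\to0$, then*
$$v(\overline L-L)\rightsquigarrow B\quad\text{in }\ell^\infty([0,T]^d).$$

*(b) With cells of type (b), if*
$$
(h/c)^p=o(v)\qquad\text{and}\qquad v\delta^2\to0, \tag{2}
$$
*then $v(\overline L-L)\rightsquigarrow B^*$ in $L^1(I)$. Under $(\mathcal S)$, this convergence holds in $\ell^\infty(I)$.*

In both cases the correction leaves the limit process unchanged.

### 2.3 Optimal rates

Fix $\kappa>0$, $s,\eta\in(0,1]$, $\lambda\in[0,1]$ and $A\ge2^\kappa$. Let $\mathcal P$ be the class of laws that satisfy $(\mathcal F)$, $(\mathcal E)$ with $b(t,h)=A(t^\kappa+h^s)$, and $\pi_h\ge h^p/A$ for $h\le1/A$. Let $\mathcal P_{\mathcal S}$ be the subclass on which $(\mathcal S)$ holds. Put
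$$
D_1=2+\frac ps+\frac1\kappa,\qquad D_2=1+\frac1\kappa+\frac p\eta\Big(\frac12+\frac{1-\lambda}\kappa\Big),\qquad D=\max(D_1,D_2).
$$

**Theorem 2.3** *With cells of type (b), and with $t,h,c,J$ depending only on $n$ and the parameters of the class, we have for large $n$*
$$
\sup_{\mathcal P}\mathbb E\|\overline L-L\|_1\le Cn^{-1/D},\qquad \sup_{\mathcal P_{\mathcal S}}\mathbb E\|\overline L-L\|_\infty\le Cn^{-1/D}.
$$
*Moreover, consider a law in $\mathcal P$ for which $X$ has a density that is continuous and positive at $x_0$. For any $v_n\to\infty$ with $v_n=o(n^{1/D})$, the hypotheses of Theorem 2.2(b) can be met with $v=v_n$.*

**Theorem 2.4** *Let $A$ be larger than a constant depending on $d,p,\kappa,\varepsilon,T$. Then, for large $n$,*
$$
\inf_{\widetilde L}\sup_{\mathcal P_{\mathcal S}}\mathbb E\|\widetilde L-L\|_1\ \ge\ C^{-1}\max\Big\{n^{-1/D_1},\ \big(n(\log n)^{2+p/\eta}\big)^{-1/D_2}\Big\},
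$$
*where the infimum is over all estimators. The bound $C^{-1}n^{-1/D_1}$ holds even if $X$ is uniform on $\mathcal B_1$ and the margins are known.*

Thus $1/D$ is the minimax exponent, both for the $L^1$ loss over $\mathcal P$ and for the uniform loss over $\mathcal P_{\mathcal S}$. In these classes, the rate for known margins is attainable if and only if $D_1\ge D_2$, that is,
$$
\frac p\eta\Big(\frac12+\frac{1-\lambda}\kappa\Big)\le1+\frac ps .
$$

The laws used for the second lower bound have a covariate density that is constant on its support, but this support has gaps that depend on $n$. When $D_2>D_1$, we do not claim that $1/D_2$ remains optimal if the density is bounded below on a fixed ball. Nor do we address the data-driven choice of $t,h,c$.

## 3 Comparison and examples

We recall the hypotheses of Theorem 2.5 of EGG that are needed here, written for $t\downarrow0$. They include $(\mathcal F)$ with $\lambda=0$, and a covariate density that is continuous and positive at $x_0$. Uniformly for bounded $y$ and for $x$ near $x_0$,
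$$
\ell_t(y|x)=L(y|x)+\alpha(t|x)M(y|x)+O\big(\alpha(t|x)\beta(t|x)\big). \tag{3}
$$
Here $\alpha=\alpha(\cdot|x_0)$ and $\beta=\beta(\cdot|x_0)$ are regularly varying at $0$ with positive indices. The function $M(\cdot|x_0)$ is locally bounded, non-null and homogeneous of order $1+a$, where $a$ is the index of $\alpha$. The functions $L,M,\alpha,\beta$ are Hölder in $x$, with exponents $\eta_L,\eta_M,\eta_\alpha,\eta_\beta$. Put
$$
b_0(t,h)=\alpha(t)\beta(t)+h^{\eta_L\wedge\eta_\alpha}+\alpha(t)h^{\eta_M\wedge\eta_\beta}.
$$
Their sequences satisfy (1), $h,c\to0$ and $kh^p\to\infty$. They also satisfy $\sqrt{\bar kh^p}\,b_0(\bar k/n,h)=O(1)$ for some $\bar k=o(n)$ with $k=o(\bar k)$.

**Proposition 3.1** *These hypotheses imply those of Theorem 2.2(a), with $m=1$, $\lambda=0$, the same $k,h,c$, and $J=\lfloor\log_2(\bar k/k)\rfloor$.*

Averaging $\overline L(ay)/a$ over $a\in[1,r]$ then gives the limit $(r-1)^{-1}\int_1^rB(ay)a^{-1}da$. Up to normalisation, this is the limit in EGG. Theorem 2.2(a) includes the axes. It dispenses with the following requirements of EGG:

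* that $M$ never vanishes off the axes;
* that $\sqrt{kh^p}\,\alpha(k/n)\to\infty$;
* that $\sqrt{\bar kh^p}\,\alpha^2(\bar k/n)$ converges;
* that the covariate density is Hölder continuous.

It also replaces the requirement $(h/c)^p=o(k/n)$, implied by (1), by $h=o(c)$.

Now let $\alpha\beta\asymp t^\kappa$, and let the four Hölder exponents equal $s$. The maximum in (1) is at least $n^{-\eta/(2\eta+p)}$, so (1) implies $v=o(t\,n^{\eta/(2\eta+p)})$. The bias conditions give $vt^\kappa\to0$ and $vh^s\to0$. Together with $v^2\asymp nth^p$, this yields the bound $v=o(n^{1/\max(D_0,D_1)})$ announced in Section 1. In Theorem 2.2(a), the constraint $h=o((t/v)^{1/\eta})$ replaces $D_0$ by $D_0-1/\kappa$. In Theorem 2.2(b), $D_0$ is replaced by $D_2$.

The table gives the resulting exponents of $n$ for $s=1$ and $\lambda=0$.

| $p$ | $\eta$ | $\kappa$ | EGG, at best | Theorem 2.2(a) | Theorem 2.2(b) | Known margins |
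|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1/6 | 1/5 | 1/4 | 1/4 |
| 1 | 1 | 2 | 2/9 | 1/4 | 2/7 | 2/7 |
| 1 | 1/2 | 1 | 1/8 | 1/7 | 1/5 | 1/4 |
| 3 | 1 | 1 | 1/10 | 1/9 | 2/13 | 1/6 |

Taking $m>1$ can help further. Consider the Archimax copula in Model 2 of EGG, with a uniform scalar covariate and with margins that are Lipschitz in $x$. Its function $L(\cdot|x)$ is asymmetric logistic, and
$$
\ell_t(y|x)=\frac{\Lambda}{1+t\Lambda},\qquad \Lambda=L\Big(\frac{y_1}{1-ty_1},\frac{y_2}{1-ty_2}\,\Big|\,x\Big).
$$
This is Lipschitz in $x$ and smooth in $t$ near $0$, uniformly in $y\in[0,1]^2$. Taylor's formula gives $(\mathcal E)$ and $(\mathcal S)$ for every $m$, with $a_l=l$, $\kappa=m+1$ and $s=1$. The exponent is then $1/\{3+1/(m+1)\}$, which tends to the Lipschitz regression exponent $1/3$. The bound for EGG is $2/9$.

## 4 Proofs

The constant $C$ may change from line to line, and $t$ is assumed small. The function $\ell_t(\cdot|x)$ is nondecreasing, vanishes at $0$, and is 1-Lipschitz for the norm $\sum_j|y_j|$. We have $\ell_t(ry|x)=r\ell_{rt}(y|x)$, and the same identity for $g_t$. Hence $(\mathcal E)$ holds, with the bound $Cb$, for $y$ in any fixed bounded set and at any fixed multiple of $t$.

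### 4.1 Preliminary results

For a Lipschitz function $F$ on $I'$, for $r\le\varepsilon/2$ and for almost every $y\in I$, put
$$
\omega_F(y,r)=\sup_{|u|\le r}|F(y+u)-F(y)-\nabla F(y)\cdot u| .
$$

**Lemma 4.1** *There is a $C$-Lipschitz function $G=G_t$ on $I'$ such that*
$$\sup_{I'}|G-g_t|\le Cb\qquad\text{and}\qquad\|\omega_G(\cdot,r)\|\le Cr^2\quad(r\le\varepsilon/2).$$
*If $t\to0$ and $b\to0$, then $\|\partial_jG-\partial_jL\|\to0$ for every $j$.*

*Proof.* Under $(\mathcal S)$, take $G=g_t$. We now treat the norm $\|\cdot\|_1$ without $(\mathcal S)$.

First let $F$ be convex and $C$-Lipschitz on $I'$. A convex function on a cube is maximal at a vertex, so
$$
\omega_F(y,r)\le\sum_{e\in\{-1,1\}^d}\{F(y+re)-F(y)\}.
$$
Pair $e$ with $-e$, and let $F_e(y)=F(y)-F(y-re)$. The integral over $I$ of such a pair is $\int_{I+re}F_e-\int_IF_e$. We have $|F_e|\le Cr$, and the symmetric difference of the two domains has volume at most $Cr$. Therefore
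$$
\|\omega_F(\cdot,r)\|_1\le Cr^2. \tag{4}
$$

Next fix a smooth probability density $\psi$ with compact support in $(1,2)$, and set
$$
H_t(y)=\int\psi(r)\ell_{rt}(y|x_0)\,dr=\frac1t\,\mathbb E\Big[\max_j\Theta(ty_j/U_j)\,\Big|\,X=x_0\Big],\qquad \Theta(u)=\int_{1/u}^\infty\frac{\psi(r)}r\,dr .
$$
The function $\Theta$ is smooth and nondecreasing. It vanishes on $(0,1/2]$ and is constant on $[1,\infty)$. On $I'$, the function $y\mapsto\Theta(ty_j/U_j)$ thus has second derivative bounded by $C$, and it vanishes identically if $U_j\ge4Tt$. A maximum of convex functions is convex, so
$$
y\longmapsto\max_j\Theta(ty_j/U_j)+C\,\mathbb 1\{\min_jU_j<4Tt\}\sum_jy_j^2
$$
is convex on $I'$. The indicator has expectation at most $4dTt$. Hence $H_t+C\sum_jy_j^2$ is convex. Since $H_t$ is also Lipschitz, it satisfies (4).

Put $a_0=0$, $M_0=L$ and $\widetilde\psi(a)=\int\psi(r)r^adr$. By $(\mathcal E)$, uniformly on $I'$,
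$$
H_{2^it}=\sum_{l=0}^m\widetilde\psi(a_l)\,2^{ia_l}t^{a_l}M_l+O(b),\qquad i=0,\dots,m.
$$
Let $\sum_{i=0}^m\gamma_iq^i$ be the polynomial that interpolates $q\mapsto1/\widetilde\psi(\log_2q)$ at the nodes $2^{a_0},\dots,2^{a_m}$. The interpolated function is smooth on $[1,2^A]$. Newton's formula therefore gives $|\gamma_i|\le C$, whatever the nodes. The function $G=\sum_i\gamma_iH_{2^it}$ has the first two properties.

Finally, in either norm,
$$
r\|\partial_jG-\partial_jL\|\le C\sup_{I'}|G-L|+\|\omega_G(\cdot,r)\|+\|\omega_L(\cdot,r)\|\le o(1)+Cr^2 .
$$
Divide by $r$ and let $r\downarrow0$. ∎

For a cell $\mathcal C_\nu$ of positive probability, define
$$
\overline F_{j\nu}(u)=\mathbb E[\overline F_j(u|X)\mid X\in\mathcal C_\nu],\qquad V_j=\overline F_{j\nu}(Y^{(j)}),\qquad \ell^\nu(z)=t^{-1}\mathbb P(\exists j:V_j\le tz_j\mid X\in\mathcal C_\nu).
$$
Given $X\in\mathcal C_\nu$, each $V_j$ is uniform. Average $(\mathcal F)$ over either of its two covariate arguments, using Jensen's inequality in one case. For $x\in S_X\cap\mathcal C_\nu$, this gives
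$$
|\overline F_j(u|x)-\overline F_{j\nu}(u)|\le Cc^\eta\min\{\overline F_j(u|x),\overline F_{j\nu}(u)\}^\lambda. \tag{5}
$$

**Lemma 4.2** *For cells of type (b), $\sup_{[0,T+1]^d}|\ell^\nu-g_t|\le C(b+\delta)$. Moreover, for every $r\ge0$, the function*
$$
\Omega_\nu(y,r):=\sup_{z\in\mathbb R_+^d,\ |z-y|\le r}|\ell^\nu(z)-g_t(y)-\nabla G(y)\cdot(z-y)|
$$
*satisfies $\|\Omega_\nu(\cdot,r)\|\le C(b+\delta^2+r^2)$.*

*Proof.* For $z\in[0,2T+1]^d$, choose $u_j\le\infty$ with $\overline F_{j\nu}(u_j)=tz_j$, and put $\xi_j(x)=\overline F_j(u_j|x)/t$. By continuity of the margins, the events $\{V_j\le tz_j\}$, $\{Y^{(j)}\ge u_j\}$ and $\{U_j\le t\xi_j(X)\}$ coincide almost surely. Write $\mathbb E_\nu$ for expectation given $X\in\mathcal C_\nu$. Then
$$
\ell^\nu(z)=\mathbb E_\nu\,\ell_t(\xi(X)|X),\qquad \mathbb E_\nu\,\xi(X)=z,\qquad|\xi(X)-z|\le C_0\delta,
$$
where the last bound follows from (5). The first claim follows from the Lipschitz property and $(\mathcal E)$.

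Suppose that $r+C_0\delta\le\varepsilon/2$ and $|z-y|\le r$. Then $\xi(X)\in I'$, so $\ell^\nu(z)=\mathbb E_\nu G(\xi(X))+O(b)$. Expand $G$ at $y$ and use $\mathbb E_\nu\xi(X)=z$. This gives
$$\Omega_\nu(y,r)\le Cb+\omega_G(y,r+C_0\delta),$$
and Lemma 4.1 applies. If $r+C_0\delta>\varepsilon/2$, we simply have $\Omega_\nu\le C(1+r+b)\le C(b+\delta^2+r^2)$. ∎

**Lemma 4.3** *Let $V_{(1)}\le\dots\le V_{(n')}$ be uniform order statistics, and let $V_{(0)}=0$. For $q\ge2$ and $1\le r^*\le n'$,*
$$
\mathbb E\max_{r\le r^*}|n'V_{(r)}-r|^q\le C_q(r^*)^{q/2}.
$$

*Proof.* This is trivial if $n'\le4q$. Otherwise write $V_{(r)}=E_r/E_{n'+1}$, where the $E_r$ are partial sums of standard exponential variables. Then
$$
n'V_{(r)}-r=\frac{n'}{E_{n'+1}}\Big\{E_r-r+\frac r{n'}(n'-E_{n'+1})\Big\}.
$$
The first factor is bounded in $L^{2q}$. By the inequalities of Doob and Marcinkiewicz–Zygmund, the maximum of the second is $O(\sqrt{r^*})$ in $L^{2q}$. ∎

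**Lemma 4.4** *Let $V_1,\dots,V_N$ be independent vectors with uniform margins. Let $W(y)$ be the centred version of the count $\sum_i\mathbb 1\{\exists j:V_{ij}\le ty_j\}$, for $y\in[0,T+1]^d$. Then $\mathbb E\sup|W|\le C\sqrt{Nt}$. Suppose that $t\to0$, $Nt\to\infty$, and the mean of the count divided by $Nt$ tends to $L(y)$ for every $y$. Then $W/\sqrt{Nt}\rightsquigarrow B$ in $\ell^\infty([0,T+1]^d)$.*

*Proof.* Only the $H$ observations with $\min_jV_{ij}\le t(T+1)$ contribute to the count, and $\mathbb EH\le CNt$. Complements of orthants form a Vapnik–Chervonenkis class. Symmetrisation and Dudley's entropy bound thus give $\mathbb E\sup|W|\le C\,\mathbb E\sqrt H\le C\sqrt{Nt}$.

For the limit, we use the bracketing central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.11.9). It gives asymptotic tightness of a centred sum of independent processes on a totally bounded index set under three conditions: Lindeberg's condition, uniform $L^2$ equicontinuity, and uniform integrability at zero of the square root of the bracketing entropy.

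Here the normalised summands are bounded by $(Nt)^{-1/2}$. On a cube of side $u$, their expected squared oscillations sum to at most $du$. The bracketing number at radius $\rho$ is therefore $O(\rho^{-2d})$, and all three conditions hold. The union of the events indexed by $y$ and $y'$ is the event indexed by $y\vee y'$. Hence the covariances converge to those of $B$, and Lindeberg's theorem identifies the limit. ∎

**Lemma 4.5** *For $\phi,\phi'\in\mathcal G_J$ and $\Phi=\phi-\phi'$,*
$$
|\Phi(-J)|\le K_J\max_{0\le i<2m}|\Phi(i+1)-\Phi(i)|,\qquad K_J:=16^m(2\sqrt J)^{2m+1}(1+J^{-1/2})^{-J}.
$$
*In particular, $K_J\to0$ as $J\to\infty$.*

*Proof.* Let $r=1+J^{-1/2}\le2$, and put $x_j=\Phi(2m-j)-\Phi(2m-j-1)$ for $j\ge0$. The maximum in the statement is $x^*=\max_{j<2m}|x_j|$. The sequence $(x_j)$ is a linear combination of $2m$ geometric sequences with ratios $w_l\in(0,r^{-2}]$. Consequently,
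$$
\sum_{j\ge0}x_jz^j=\frac{P(z)}{\prod_{l=1}^{2m}(1-w_lz)},\qquad\deg P<2m .
$$
Multiplying out shows that the coefficients of $P$ are bounded by $4^mx^*$. Thus $|P|\le16^mx^*$ on $|z|=r$. Cauchy's estimate gives
$$|x_j|\le16^mx^*r^{-j}(1-1/r)^{-2m}.$$
Since $\Phi(i)\to0$ as $i\to-\infty$, we have $\Phi(-J)=\sum_{j\ge2m+J}x_j$. Sum the bounds and use $1-1/r\ge1/(2\sqrt J)$. ∎

### 4.2 Proof of Theorem 2.1

Condition on the cell to which each $X_i$ belongs, if any. The observations are then independent, and they are identically distributed within each cell. Put $k_\nu=n_\nu t$. Let $V^\nu_{j,(r)}$ be the order statistics of the $V_{ij}$ in cell $\nu$, and define
$$
\widehat y^{\,\nu}_j=t^{-1}V^\nu_{j,(\lfloor k_\nu y_j\rfloor)},\qquad\Delta_\nu=\sup_{y\in[0,T]^d}|\widehat y^{\,\nu}-y| .
$$
Almost surely, $R_{ij}\le k_\nu y_j$ if and only if $V_{ij}\le t\widehat y^{\,\nu}_j$. By Lemma 4.3,
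$$
\mathbb E\Delta_\nu^q\le C_qk_\nu^{-q/2}\qquad\text{if }k_\nu\ge1. \tag{6}
$$
Note also that $N/(n\pi_h)\to1$ in probability when $v\to\infty$.

**Part (a).** Consider the estimator based on the true margins,
$$
L^\circ(y)=\frac1{Nt}\sum_{i:\,X_i\in\mathcal B_h}\mathbb 1\{\exists j:U_{ij}\le ty_j\}.
$$
By (5), $|U_{ij}-V_{ij}|\le Cc^\eta\min(U_{ij},V_{ij})^\lambda$. Let $\Delta'=\Delta_1+C\delta$, with $C$ large enough. On the event $\Delta'\le1$,
$$
L^\circ\big((y-\Delta'\mathbf 1)_+\big)\le\widehat L_t(y)\le L^\circ(y+\Delta'\mathbf 1),\qquad y\in[0,T]^d .
$$
By (6), $\Delta'=O_{\mathbb P}((k\pi_c)^{-1/2}+\delta)$.

Given all the covariates, the mean of $L^\circ$ is Lipschitz and within $Cb$ of $g_t$. Lemma 4.4 applies to its centred part. Since $\pi_c\ge\pi_h$, this proves the first assertion. Under the additional conditions, $v\Delta'\to0$ in probability. The second assertion then follows from Lemma 4.4 and the continuity of $B$.

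**Part (b).** Let $K=Nt$, and assume $K\ge1$. Let $S_\nu(y)$ be the contribution of cell $\nu$ to $K\widehat L_t(y)$. Define
$$
W_\nu(z)=\sum_{i:\,\nu(i)=\nu}\mathbb 1\{\exists j:V_{ij}\le tz_j\}-k_\nu\ell^\nu(z),\qquad \mathcal TF(y)=F(y)-\sum_j\partial_jG(y)F(y_je_j).
$$
We have $\|\mathcal TF\|\le C\sup_{[0,T]^d}|F|$. We shall prove that, conditionally on the cell memberships,
$$
\mathbb E\Big\|K(\widehat L_t-g_t)-\mathcal T\sum_\nu W_\nu\Big\|\le C\big\{Q+K(b+\delta^2)+K^{4/9}\big\}. \tag{7}
$$
If $k_\nu<1$, then $S_\nu\le dT$, $|g_t|\le C(1+b)$ and $\mathbb E\sup|W_\nu|\le C$. Such a cell contributes at most $C(1+k_\nu b)$ to (7). In Steps 1–4 we therefore keep only the cells with $k_\nu\ge1$.

*Step 1: the mean of a cell.* Leave out one observation of the cell, and define $\widetilde y$ and $\widetilde\Delta_\nu$ like $\widehat y^{\,\nu}$ and $\Delta_\nu$, using the order statistics of the remaining $n_\nu-1$ observations. The omitted observation has rank at most $\lfloor k_\nu y_j\rfloor$ in coordinate $j$ exactly when its $V_j$ lies below $t\widetilde y_j$. It is independent of $\widetilde y$, so
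$$
\mathbb ES_\nu(y)=k_\nu\,\mathbb E\,\ell^\nu(\widetilde y),\qquad \mathbb E\widetilde y_j=\lfloor k_\nu y_j\rfloor/k_\nu .
$$
Thus
$$|\mathbb ES_\nu(y)-k_\nu g_t(y)|\le C+k_\nu\,\mathbb E\,\Omega_\nu(y,\widetilde\Delta_\nu).$$
Lemma 4.3 gives $\mathbb E\widetilde\Delta_\nu^2\le C/k_\nu$. By Lemma 4.2,
$$
\|\mathbb ES_\nu-k_\nu g_t\|\le C\{1+k_\nu(b+\delta^2)\}. \tag{8}
$$

*Step 2: decomposition.* Put $\chi_\nu(y)=W_\nu(\widehat y^{\,\nu})-W_\nu(y)$. For $y\in[0,T]^d$,
$$
S_\nu(y)=k_\nu\ell^\nu(\widehat y^{\,\nu})+(W_\nu+\chi_\nu)(y).
$$
At the point $y_je_j$, this reads
$$
\lfloor k_\nu y_j\rfloor=k_\nu\widehat y^{\,\nu}_j+(W_\nu+\chi_\nu)(y_je_j).
$$
Combining the two identities, we obtain
$$
S_\nu-k_\nu g_t=\mathcal TW_\nu+\mathcal T\chi_\nu+\varrho_\nu,\qquad|\varrho_\nu(y)|\le C+k_\nu\Omega_\nu(y,\Delta_\nu).
$$
By (6) and Lemma 4.2, $\mathbb E\|\varrho_\nu\|\le C\{1+k_\nu(b+\delta^2)\}$. Taking expectations in the decomposition and using (8), we get the same bound for $\|\mathcal T\,\mathbb E\chi_\nu\|$. To obtain (7), it remains to prove that
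$$
\mathbb E\sup_{[0,T]^d}\Big|\sum_\nu(\chi_\nu-\mathbb E\chi_\nu)\Big|\le C(Q+K^{4/9}). \tag{9}
$$

*Step 3: the size of $\chi_\nu$.* We claim that
$$\mathbb E\sup_{[0,T]^d}\chi_\nu^2\le Ck_\nu^{3/4}.$$
First,
$$\sup|\chi_\nu|\le Ck_\nu(1+\Delta_\nu)+\#\{i:\nu(i)=\nu,\ \min_jV_{ij}\le tT\},$$
which is $O(k_\nu)$ in $L^4$. By (6) with $q=40$, the event $\{\Delta_\nu>k_\nu^{-2/5}\}$ has probability at most $Ck_\nu^{-4}$. By the Cauchy–Schwarz inequality, it contributes at most $C$.

On the complement, we bound $|W_\nu(z)-W_\nu(y)|$ over $y,z\in[0,T+1]^d$ with $|z-y|\le k_\nu^{-2/5}$. The count is monotone and $\ell^\nu$ is Lipschitz. At the cost of an additive constant, we may thus restrict $y$ and $z$ to a grid of mesh $1/k_\nu$, with $|z-y|\le3k_\nu^{-2/5}$. There are $O(k_\nu^{2d})$ such pairs. Each increment is a sum of independent, centred, bounded variables with total variance at most $Ck_\nu^{3/5}$. Bernstein's inequality and a union bound show that the largest increment has second moment at most
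$$C\{k_\nu^{3/5}\log(2k_\nu)+\log^2(2k_\nu)\}\le Ck_\nu^{3/4}.$$

*Step 4: summation over cells.* The processes $\chi_\nu$ are independent. By symmetrisation, the left side of (9) is at most $2\,\mathbb E\sup|\sum_\nu\epsilon_\nu\chi_\nu|$, where the $\epsilon_\nu$ are independent random signs.

Given the data, cut each axis of $[0,T]^d$ at the multiples of $1/K$, at the multiples of every $1/k_\nu$, and at the values $V_{ij}/t\le T$. Let $H$ be the number of the latter values, so that $\mathbb EH\le dTK$. This produces at most $(CK+H)^d$ half-open boxes. On each box, all the $\widehat y^{\,\nu}$ and all the counts are constant, so $\sum_\nu|\chi_\nu(y)-\chi_\nu(y')|\le d$.

Apply the maximal inequality for finitely many Rademacher sums, then the Cauchy–Schwarz and Jensen inequalities. The left side of (9) is at most
$$
C+C\sqrt{\log(2K)}\Big(\sum_\nu k_\nu^{3/4}\Big)^{1/2}\le C+C\sqrt{\log(2K)}\,Q^{1/8}K^{3/8}.
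$$
By Young's inequality, this is at most $C\{Q+K^{3/7}\log^{4/7}(2K)\}\le C(Q+K^{4/9})$. This proves (9), and hence (7).

*Step 5: conclusion.* On the event $\{N\ge n\pi_h/2\}$ we have $K\ge v^2/2\ge1$. There, (7) and Lemma 4.4 give the required risk bound. The complement has probability at most $4/(n\pi_h)\le4/v^2$, and $\|\widehat L_t-g_t\|\le C(1+b)$ always. This proves the first assertion.

For the second, consider any sequence of cell memberships along which $K/v^2\to1$. The right side of (7) is $o(\sqrt K)$. By Lemma 4.2, $\ell^\nu\to L$ uniformly in $\nu$. Lemma 4.4 therefore gives $K^{-1/2}\sum_\nu W_\nu\rightsquigarrow B$. By Lemma 4.1, we may replace $\partial_jG$ by $\partial_jL$ in $\mathcal T$. The continuous mapping theorem then gives conditional convergence to $B^*$. Since $K/v^2\to1$ in probability, the unconditional convergence follows. ∎

### 4.3 Proof of Theorem 2.2

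Suppose that $(1+J^{-1/2})^2\le2^{1/A}$, which is true for large $J$. The sequence
$$
\phi_y(i):=g_{t_i}(y)-L(y)=\sum_{l=1}^m\bar t^{\,a_l}M_l(y)\,(2^{a_l})^i
$$
then belongs to $\mathcal G_J$, and $\phi_y(-J)=g_t(y)-L(y)$.

Let $E(y)=\max_{0\le i\le2m}|\widehat L_{t_i}(y)-g_{t_i}(y)|$. The fitting criterion is at most $2E(y)$ at $\phi_y$, hence at most $2E(y)+1/n$ at $\widehat\phi_y$. Lemma 4.5 yields
$$
\big|\overline L(y)-L(y)-\{\widehat L_t(y)-g_t(y)\}\big|\le K_J\{4E(y)+1/n\}. \tag{10}
$$

Replacing $t$ by $t_i$ increases $v$ and does not increase $\delta$. Moreover, $b(t,h)\le b(t_i,h)\le Cb(\bar t,h)$. The bounds of Theorem 2.1 at the levels $t_0,\dots,t_{2m}$ thus show that $vE=O_{\mathbb P}(1)$. This holds uniformly on $[0,T]^d$ in case (a), and in the norm $\|\cdot\|$ in case (b). Since $K_J\to0$ and $v\le\sqrt n$, the result follows from (10) and Theorem 2.1 at level $t$. ∎

### 4.4 Proof of Theorem 2.3

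Fix $J$ with $(1+J^{-1/2})^2\le2^{1/A}$. Put $\tau=n^{-1/D}$, and choose
$$
t=\tau^{1/\kappa},\qquad h=\tau^{1/s},\qquad c_0=(\tau^{1/2}t^{1-\lambda})^{1/\eta},\qquad c=h/\lceil h/c_0\rceil .
$$
Then $b\le2A\tau$ and $\delta^2\le\tau$. Furthermore,
$$
nth^p=n\tau^{D_1-2}\ge\tau^{-2},\qquad ntc_0^p=n\tau^{D_2-1}\ge\tau^{-1}.
$$
Since $c\ge\min(h,c_0)/2$, we get $v^{-1}\le C\tau$ and $Qv^{-2}\le A/(ntc^p)\le C\tau$. The risk bounds follow from (10) and Theorem 2.1(b).

For the last assertion, keep $t$ and $c_0$. Choose $h$ so that $k\pi_h=v_n^2$, and define $c$ as before. Since $v_n\tau\to0$, we have
$$h=O(\tau^{1/s}),\qquad v_n\delta^2\to0,\qquad Q\le C(1+v_n^2\tau)=o(v_n).$$
Finally, let $J\to\infty$ so slowly that $2^{J\kappa}v_n\tau\to0$. ∎

### 4.5 Proof of Theorem 2.4

**A family of laws.** For $w\in(0,\infty)^2$, let
$$
R_0(w)=\frac{w_1w_2}{w_1+w_2},\qquad r_0(w)=\partial_1\partial_2R_0(w)=\frac{2w_1w_2}{(w_1+w_2)^3},\qquad R_1(w)=\tfrac12w_1w_2\,r_0(w).
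$$
The measure with density $r_0$ has Lebesgue margins. It gives mass $3/2$ to $\mathcal D=\{w:w_1\wedge w_2\le1\}$.

Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\tau>0$ be small, let $t=\tau^{1/\kappa}$, and let $\sigma$ be either $\tau^{1/2}$ or $\infty$. For complex $z$ with $|z|\le1/2$ and for real $\theta$, define
$$
\begin{aligned}
\Psi_z(u)&=u+z\min\{u,(2t-u)_+\},\\
\Gamma_{z,\theta}(w)&=\theta\tau\,R_1\big(w_1,(1+z)w_2\big)\cos\Big(\frac\pi\sigma\log\frac{w_2}{w_1}\Big)\,\zeta\Big(\frac{w_1+w_2}t\Big),\\
\mu_{z,\theta}(w)&=r_0\big(w_1,\Psi_z(w_2)\big)\Psi_z'(w_2)+\partial_1\partial_2\Gamma_{z,\theta}(w),\qquad w\in\mathcal D .
\end{aligned}
$$
The function $\mu_{z,\theta}(w)$ is holomorphic in $z$. We have $|\Psi_z(u)/u-1|\le|z|$ and $|\Psi_z'-1|\le|z|$.

To bound the second term, write $\partial_1\partial_2=(w_1w_2)^{-1}(w_1\partial_1)(w_2\partial_2)$. Applying one or both operators $w_j\partial_j$ to the first factor of $\Gamma_{z,\theta}$ gives a quantity bounded by $CR_1(w)$. Applying them to the cutoff gives bounded functions, and each derivative of the cosine costs a factor $\pi/\sigma$. Therefore
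$$
|\mu_{z,\theta}-r_0|\le C\{|z|+|\theta|\tau(1+\sigma^{-2})\}\,r_0\,\mathbb 1\{w_2\le2t\}. \tag{11}
$$
Since $\tau(1+\sigma^{-2})\le2$, there are absolute constants $z_0,\theta_0\in(0,1/2)$ such that $|\mu_{z,\theta}-r_0|\le r_0/2$ for $|z|\le z_0$ and $|\theta|\le\theta_0$. We restrict the parameters accordingly.

The function $\Gamma_{z,\theta}$ vanishes on the axes and for $w_1+w_2\ge t$, so it contributes nothing to the margins of $\mu_{z,\theta}$. For real $z$, it follows that $\mu_{z,\theta}$ is positive with mass $3/2$. By analytic continuation, its integral is $3/2$ for complex $z$ as well.

Let $d'=d-1/2$. For real $z$, define a random vector $Z\in\mathbb R^d$ as follows.

* With probability $3/(2d')$, $(Z_1,Z_2)$ has density $\frac23\mu_{z,\theta}$, and the other coordinates are independent and uniform on $(1,2)$.
* For each $j\ge3$, with probability $1/d'$, $Z_j$ is uniform on $(0,1)$, and the other coordinates are independent and uniform on $(1,2)$.

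Let $\varphi_{z,\theta}$ be the density of $Z$, extended to complex $z$ through $\mu_{z,\theta}$. By Schwarz's lemma,
$$|\mu_{z,\theta}-\mu_{0,\theta}|\le C|z|\,r_0\,\mathbb 1\{w_2\le2t\}.$$
Together with (11), this gives
$$
\int\frac{|\varphi_{z,\theta}-\varphi_{0,\theta}|^2}{\varphi_{0,\theta}}\le Ct|z|^2,\qquad\text{and, if }\sigma=\infty,\qquad \int\frac{(\varphi_{0,\theta}-\varphi_{0,0})^2}{\varphi_{0,0}}\le Ct\theta^2\tau^2. \tag{12}
$$

Set $Y=-Z$. For $0\le u\le1$, we have $\overline F_j(-u)=u/d'$ if $j\ne2$, and $\overline F_2(-u)=\Psi_z(u)/d'$. For $u>1$, the margins do not depend on $(z,\theta)$. For $t'\le1/d'$ and $y\in[0,1]^d$, inclusion–exclusion gives
$$
\ell_{t'}(y)=\sum_jy_j-R_0(y_1,y_2)-\frac1{d't'}\,\Gamma_{z,\theta}\big(d't'y_1,\Psi_z^{-1}(d't'y_2)\big).
$$

We shall only use values with $1+z=e^{i\sigma}$ for an integer $i\ge0$; when $\sigma=\infty$, we take $z=0$ and $i=0$. On the support of the cutoff, $\Psi_z(w_2)=(1+z)w_2$. The change of variable therefore shifts the argument of the cosine by $i\pi$. The cutoff equals one if $t'\le t/(6d')$. Hence the stable tail dependence function is $L_{(-1)^i\theta}$, where
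$$
L_\theta(y)=\sum_jy_j-R_0(y_1,y_2)-\theta\tau R_1(y_1,y_2)\cos\Big(\frac\pi\sigma\log\frac{y_2}{y_1}\Big).
$$
Moreover,
$$
|\ell_{t'}(y)-L_{(-1)^i\theta}(y)|\le\tau\,\mathbb 1\{t'>t/(6d')\}\le(6d't')^\kappa. \tag{13}
$$
As $\tau\sigma^{-2}\le1$, the function $L_\theta$ satisfies $(\mathcal S)$ when $A$ is large. We take $M_1=\dots=M_m=0$.

We use Le Cam's inequality in the following form. Suppose that two priors give the target the fixed values $L_+$ and $L_-$, and that the resulting laws of the sample are at total variation distance at most $1/2$. Then the minimax risk is at least $\|L_+-L_-\|_1/4$.

**The bound with $D_1$.** Take $\sigma=\infty$, $z=0$, $\tau=n^{-1/D_1}$ and $h=\tau^{1/s}$. Let $X$ be uniform on $\mathcal B_1$. Given $X=x$, use either $\theta=0$ or
$$\theta=\theta_1(1-|x-x_0|/h)_+,$$
where $\theta_1\le\theta_0$ is a small constant. The margins are the same under both laws, and they do not depend on $x$. By (13) and the inequality $\tau\min(1,|x-x_0|/h)\le|x-x_0|^s$, both laws belong to $\mathcal P_{\mathcal S}$.

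By (12), their $\chi^2$ divergence is at most $C\theta_1^2h^pt\tau^2=C\theta_1^2/n$. For small $\theta_1$, the laws of the samples are within total variation distance $1/2$. The two targets are at distance at least $\tau/C$, which proves the bound.

**The bound with $D_2$.** Put
$$
q=\lceil\log n\rceil,\qquad\tau=(nq^{2+p/\eta})^{-1/D_2},\qquad\sigma=\tau^{1/2},\qquad c=(q\sigma t^{1-\lambda})^{1/\eta}.
$$
By the definition of $D_2$,
$$
nc^p\,t\,q^2\sigma^2=1. \tag{14}
$$
Let $X$ be uniform on the union of the cubes of side $c/2$ centred at the points $x_0+c\nu$, for $\nu\in\mathbb Z^p$ with $|\nu|\le1/c$. Each cube has probability at most $Cc^p$, and $\pi_h\ge h^p/C$ for $h\le1$. By (14), there are at most $Cc^{-p}\le Cn$ cubes.

On cube $\nu$, use the parameters $\theta=\theta_0$ and $z_\nu=e^{i_\nu\sigma}-1$, with $0\le i_\nu\le q$. Under the prior $\Pi_+$, the $i_\nu$ are independent binomial $(q,1/2)$ variables conditioned to be even. Under $\Pi_-$, they are conditioned to be odd. Under $\Pi_\pm$, we then have $L(\cdot|x)=L_{\pm\theta_0}$ for every $x\in S_X$. Since $\sigma\to0$,
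$$
\|L_{\theta_0}-L_{-\theta_0}\|_1=2\theta_0\tau\int_IR_1(y_1,y_2)\Big|\cos\Big(\frac\pi\sigma\log\frac{y_2}{y_1}\Big)\Big|\,dy\ge\tau/C .
$$

Assumption $(\mathcal E)$ follows from (13). For $(\mathcal F)$, only $\overline F_2(-u|x)$ with $0<u\le2t$ depends on $x$, and it is constant on each cube. Points $x,x'$ in distinct cubes satisfy $|x-x'|\ge c/2$, so
$$
|\overline F_2(-u|x)-\overline F_2(-u|x')|\le Cq\sigma u\le Cq\sigma t^{1-\lambda}u^\lambda\le C|x-x'|^\eta\,\overline F_2(-u|x)^\lambda .
$$
Both priors are thus supported on $\mathcal P_{\mathcal S}$.

Condition on the covariates, and consider a cube with $n_\nu$ observations. For complex $\xi$ with $|\xi|\le4q\sigma$, let $\Phi(\xi)$ be the $n_\nu$-fold tensor product of $\varphi_{e^\xi-1,\theta_0}$. This is a holomorphic function of $\xi$ with values in $L^1$. Each factor integrates to one. The Cauchy–Schwarz inequality and (12) therefore give
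$$
\|\Phi(\xi)\|_{L^1}\le\Big(\int\frac{|\Phi(\xi)|^2}{\Phi(0)}\Big)^{1/2}\le(1+Ctq^2\sigma^2)^{n_\nu/2}=:\Lambda_\nu .
$$
The difference between the two mixture densities of this cube is
$$
2^{1-q}\sum_{i=0}^q(-1)^i\binom qi\Phi(i\sigma).
$$
This finite difference annihilates polynomials of degree less than $q$. By Cauchy's estimate, the $l$-th Taylor coefficient of $\Phi$ at $0$ has $L^1$ norm at most $(4q\sigma)^{-l}\Lambda_\nu$. As $i\sigma\le q\sigma$, the difference has $L^1$ norm at most
$$2\Lambda_\nu\sum_{l\ge q}4^{-l}\le3\cdot4^{-q}\Lambda_\nu .$$

The count $n_\nu$ is binomial with mean at most $Cnc^p$, so $\mathbb E\Lambda_\nu\le C$ by (14). Given the covariates, both mixtures are products over the cubes. The total variation distance between the two laws of the sample is therefore at most $Cn4^{-q}$, which tends to zero. Le Cam's inequality completes the proof. ∎

### 4.6 Proof of Proposition 3.1

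Choose $y$ with $M(y|x_0)\ne0$, and insert (3) into the identity $\ell_{rt}(y|x_0)=\ell_t(ry|x_0)/r$. Uniformly in $r\in[1/2,1]$, this gives
$$
\alpha(rt)=r^a\alpha(t)\{1+O(\beta(t))\}.
$$
Since $\beta$ has a positive index, Potter's bounds give $\sum_{i\ge0}\beta(2^{-i}t)=O(\beta(t))$. Iterating, we find that $t^{-a}\alpha(t)$ has a limit $\alpha_0\in(0,\infty)$, and that
$$\alpha(t)=\alpha_0t^a+O(\alpha(t)\beta(t)).$$

Combine this with (3) and the Hölder conditions. For large $A$, Assumption $(\mathcal E)$ holds with $m=1$, $a_1=a$, $M_1=\alpha_0M(\cdot|x_0)$ and $b=Cb_0$. Here $\alpha$ and $\alpha\beta$ are replaced by asymptotically equivalent nondecreasing functions, for which the doubling property follows from regular variation.

We have $v\asymp\sqrt{kh^p}\to\infty$, $J\to\infty$ and $\bar t\le\bar k/n\to0$. Hence $v\,b(\bar t,h)=O(\sqrt{k/\bar k})\to0$. The second term in (1) gives $v\delta\to0$. The first gives $(n/k)(h/c)^p\to0$, so that $c\ge h$ eventually and $\pi_h/\pi_c\to0$. ∎
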